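# A Sharp Root-Exponential Precision Barrier for Partially Observed Dissipative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smoothing and filtering for a quadratic differential equation in $\mathbb R^d$, observed on a window of length $T$ through $d_o$ noisy linear measurements. Paulin, Jasra, Crisan and Beskos proved that the smoother is asymptotically Gaussian and the MAP estimator asymptotically optimal, with model-dependent constants. We study how good these constants can be when $n=d/d_o$ is large. Suppose that the flow contracts volume at a rate proportional to $d$, and that its Jacobian satisfies a dimension-free analyticity bound. We show that for any sensors and any $T\ge1$, on a positive fraction of the windows along every trajectory, a positive fraction of the eigenvalues of the Fisher information is at most $\exp(-\kappa(\sqrt n+n/T))$. An explicit quadratic system with an attracting periodic orbit attains this exponent up to a constant factor. The filter obeys the same sharp law when the total expansion rate is proportional to $d$. We verify the hypotheses for the smoother in the Lorenz 96 model, at every fixed forcing and uniformly in $d$. In any statistically steady state of that model, a polynomial lower bound on the Fisher information therefore requires at least of order $d/\log^2d$ sensors, however long the window is.

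## 1 Introduction

In data assimilation the state usually has many more components than there are sensors. One hopes to make up for this with time, since the dynamics carries information from the hidden components to the observed ones. In this paper we determine the limits of this exchange for dissipative systems.

We work in the setting of Paulin et al. (2019), referred to below as PJCB. The signal solves
$$\dot u=-Au-B(u,u)+f,\qquad u\in\mathbb R^d,\tag{1.1}$$
where $A$ is linear and $B$ is bilinear. We make their trapping ball assumption: $\langle\dot u,u\rangle\le0$ on some shell $R\le\|u\|\le R+\delta$. The ball $\mathcal B_R$ is then forward invariant. The observations are
$$Y_j=Hu(jh)+Z_j,\qquad Z_j\sim N(0,\sigma_Z^2I_{d_o})\text{ independent},$$
where $H$ is any $d_o\times d$ matrix, normalised by $\|H\|\le1$. We write $\Psi_t$ for the flow, $\Phi_t=H\Psi_t$, and $n=d/d_o$.

The results of PJCB rest on their Assumption 2.1. It asks that $\|u\|<R$ and that, for all sufficiently small $h=T/k$,
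$$\sum_{j=0}^k\|\Phi_{jh}(v)-\Phi_{jh}(u)\|^2\ge\frac{c(u,T)}h\|v-u\|^2\quad\text{for all }v\in\mathcal B_R.\tag{1.2}$$
Given (1.2) and a regular prior, they show that the smoother is close to a Gaussian when $\sigma_Z\sqrt h$ is small, and that the MAP estimator has mean square error of order $\sigma_Z^2h$. Condition (1.2) can hold with very few sensors. However, their experiment on the Lorenz 96 model with $d=60$ and three sensors needed $\sigma_Z\le10^{-120}$. That experiment used adjacent sensors and a very short window. Could better sensors, a longer window or a better estimator remove the need for extreme precision?

Our contributions are as follows.

1. We prove an inequality between the contraction rate of the flow, the number of sensors and the number of poorly observed directions (Theorem 2.1). It is uniform in $T$, and requires no hyperbolicity or ergodicity.
2. Under extensive contraction and a dimension-free analyticity bound, we deduce for large $n$ and $T\ge1$ that $c(u(t),T)\le\exp(-\kappa(\sqrt n+n/T))$ at a positive fraction of times $t$. Corresponding bounds hold for the local asymptotic risk of every estimator and for the range of the Gaussian approximation (Theorem 2.2 and Proposition 2.1).
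3. We construct systems of the form (1.1) that attain this exponent (Theorem 2.3).
4. We show that the bound for the smoother applies to the Lorenz 96 model with arbitrary linear sensors (Theorem 3.1). For that model we also give a non-asymptotic worst-case bound with an infinite window (Theorem 3.2).

The closest earlier results concern linear time-invariant systems. There, Gramian eigenvalues that are exponentially small in $n$ are known under spectral hypotheses; see Penzl (2000), Pasqualetti et al. (2014) and Olshevsky (2016). Those arguments use the spectrum of a fixed matrix. Theorem 2.3 shows that the exponential law fails for quadratic systems, where the correct exponent on long windows is $\sqrt n$. That time dependence can reduce control energy was observed by Li et al. (2017).

For (1.1), Paulin et al. (2018) gave lower bounds on the spread of the smoother, under geometric assumptions that they verified for the geometric Lorenz model. Nickl and Titi (2024) proved logarithmic lower bounds for recovering the initial state of the Navier–Stokes equations. Law et al. (2016) proved filter accuracy for Lorenz 96 when two thirds of the coordinates are observed. To our knowledge, no sharp bound in terms of $d/d_o$ and $T$ was known for nonlinear systems.

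Our inequality combines two classical ideas. One is the balance between information rate and instability rate, which underlies Bode-type and data-rate theorems; see Iglesias (2001), Mitter and Newton (2005), Kawan (2016) and Wan et al. (2022). The other is that a bounded function analytic in a strip has $\varepsilon$-entropy of order $\log^2(1/\varepsilon)$ per unit length (Kolmogorov and Tikhomirov, 1959). We run the balance backwards in time, where dissipation becomes instability, and we regularise it so that it counts eigenvalues.

The paper is organised as follows. Section 2 states the main results and Section 3 treats the Lorenz 96 model. Section 4 contains two preliminary estimates, and Section 5 the proofs of the main results. The Appendix proves the analyticity bounds.

### 1.1 Preliminaries

A prime denotes transposition, $J$ the Jacobian, and $\succeq$ the positive semidefinite order. Along a solution, let
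$$M(t)=-A-B(u(t),\cdot)-B(\cdot,u(t)),$$
and let $S(s,t)$ be the propagator of $\dot w=Mw$ from time $t$ to time $s$. Define
$$G^{\rm sm}_T(u)=\int_0^TJ\Phi_t(u)'J\Phi_t(u)\,dt,\qquad G^{\rm fi}_T(u)=S(0,T)'\,G^{\rm sm}_T(u)\,S(0,T).$$
These are the limits, as $h\to0$, of $\sigma_Z^2h$ times the Fisher information about $u(0)$ and $u(T)$ respectively.

For $G\succeq0$ and $\eta>0$, put
$$N_\eta(G)=\operatorname{tr}\big[(I+G/\eta)^{-1}\big]=\sum_i\frac{\eta}{\eta+\lambda_i(G)}.$$
This is a smoothed count of the eigenvalues below $\eta$. It lies in $[0,d]$ and decreases in $G$.

With $\sigma_i$ denoting singular values and $\log^\pm x=\max(\pm\log x,0)$, the total expansion and contraction rates are
$$\Lambda^\pm(u)=\liminf_{\tau\to\infty}\frac1\tau\sum_{i=1}^d\log^\pm\sigma_i(S(\tau,0)).$$
By Liouville's formula, $\Lambda^-(u)\ge\gamma d$ whenever the divergence $\operatorname{tr}M$ is at most $-\gamma d$. The lower density of a set $E\subset[0,\infty)$ is $\liminf_{\tau\to\infty}|E\cap[0,\tau]|/\tau$.

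## 2 Main results

We begin with our assumption.

**Assumption 2.1.** There are $K,\rho>0$ and $t_0\ge0$ such that, for every $t\ge t_0$, the function $M$ extends holomorphically to the disc $|\zeta-t|<\rho$ and satisfies $\|M(\zeta)\|\le K$ there.

The assumption holds for all systems (1.1) with $A\ne0$. The constants are dimension-free when the norms below are.

**Lemma 2.1.** *If $A\neq0$, then Assumption 2.1 holds for every $u\in\mathcal B_R$ with $K=4C_{\rm der}$ and $\rho=1/(2C_{\rm der})$, where $C_{\rm der}=\|A\|+\|B\|(R+\|f\|/\|A\|)$.*

### 2.1 Bounds on the Fisher information

Set
$$\ell(\eta)=\log^+(\rho/\eta)+3K\rho+2.$$

**Theorem 2.1 (Information balance).** *Under Assumption 2.1, for all $T,\eta>0$,*
$$\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau N_\eta\big(G_T^{\rm sm}(u(t))\big)\,dt\ \ge\ \frac1K\Big(\Lambda^-(u)-\frac{d_o}\rho\,\ell(\eta)^2\Big).$$
*The same holds with $G^{\rm fi}_T$ and $\Lambda^+$ in place of $G^{\rm sm}_T$ and $\Lambda^-$.*

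**Theorem 2.2 (The precision barrier).** *Given $K,\rho,\gamma>0$, there are $\kappa,n_0>0$, depending on nothing else, such that the following hold for $n\ge n_0$.*

*(a) Suppose that $u$ satisfies Assumption 2.1 and $\Lambda^-(u)\ge\gamma d$. For each $T\ge1$, there is a set of times $t$ of lower density at least $\kappa$ on which $G^{\rm sm}_T(u(t))$ has at least $\kappa d$ eigenvalues not exceeding*
$$\exp\big(-\kappa(\sqrt n+n/T)\big).\tag{2.1}$$

*(b) The same holds for $G_T^{\rm fi}$ if $\Lambda^+(u)\ge\gamma d$ is assumed instead of $\Lambda^-(u)\ge\gamma d$.*

*(c) Let $\mu$ be an invariant probability measure such that the hypotheses of (a) hold $\mu$-almost everywhere. On a set of $\mu$-measure at least $\kappa$, for all $T>0$ simultaneously, $G_T^{\rm sm}(u)$ has at least $\kappa d$ eigenvalues not exceeding $e^{-\kappa\sqrt n}$.*

### 2.2 Consequences for estimation and Gaussian approximation

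We recall Theorem 2.1 of PJCB at confidence level $3/4$. It provides a constant $C_{\rm TV}$, independent of $\sigma_Z$ and $h$, with the following property. If $h$ is small and $\sigma_Z\sqrt h\le1/(2C_{\rm TV})$, then with probability at least $3/4$ a matrix $A_k$ is positive definite, and the smoother is within total variation distance $C_{\rm TV}\sigma_Z\sqrt h$ of a Gaussian with covariance $\sigma_Z^2A_k^{-1}$. Here $A_k$ is $\sum_jJ\Phi_{jh}(u)'J\Phi_{jh}(u)$ plus a centred Gaussian matrix, and the prior is supported on $\mathcal B_R$.

**Proposition 2.1.** *Fix $T>0$ and $\|u\|<R$, and let $\lambda=\lambda_{\min}(G_T^{\rm sm}(u))$.*

*(a) Any constant in (1.2) satisfies $c(u,T)\le\lambda$.*

*(b) With the infimum taken over all estimators,*
$$\lim_{r\to0}\ \liminf_{h\to0,\ \sigma_Z^2h\to0}\ \inf_{\hat u}\sup_{\|v-u\|\le r}\frac{\mathbb E_v\|\hat u-v\|^2}{\sigma_Z^2h}\ge\operatorname{tr}\big[G_T^{\rm sm}(u)^{-1}\big].$$
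*The right side is read as $\infty$ for a singular matrix. The same holds for estimating $\Psi_T(v)$, with $G_T^{\rm fi}$.*

*(c) Any constant $C_{\rm TV}$ with the above property satisfies $1/(2C_{\rm TV})\le2R\sqrt\lambda$.*

Thus, at the interior states given by Theorem 2.2(a), the local asymptotic minimax risk is at least $\kappa d\,e^{\kappa\sqrt n}\sigma_Z^2h$. At these states the Gaussian approximation theorem can apply only when $\sigma_Z\sqrt h\le2Re^{-\kappa\sqrt n/2}$.

### 2.3 Sharpness

**Theorem 2.3 (The barrier is attained).** *There is an absolute constant $C$ with the following property. Let $d\ge32$, $1\le d_o\le d$ and $T\ge60$. There are two systems (1.1), each with*
$$\|A\|,\|B\|,\|f\|\le3,\qquad\langle Av,v\rangle\ge\|v\|^2,\qquad R=2,\qquad\|H\|\le1,$$
*and each with a periodic orbit $\mathcal O$ in the interior of $\mathcal B_R$, such that:*

*(a) The first system has divergence at most $-d/2$ on $\mathcal B_R$, and $\mathcal O$ attracts almost every point of $\mathcal B_R$. For every $u\in\mathcal O$,*
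$$G_T^{\rm sm}(u)\succeq\exp\big(-C(\sqrt n+n/T)\big)I.$$

*(b) If $T\ge C\sqrt n$, the first system satisfies the global condition (1.2) with $c(u,T)=e^{-C\sqrt n}$ at every $u\in\mathcal O$.*

*(c) In the second system, every $u\in\mathcal O$ has $\Lambda^+(u)\ge d/2$ and $G_T^{\rm fi}(u)\succeq\exp(-C(\sqrt n+n/T))I$.*

By Lemma 2.1, these systems satisfy Assumption 2.1 with absolute constants. The exponent in (2.1) is therefore optimal up to a constant factor, for both the smoother and the filter.

## 3 Application to the Lorenz 96 model

Fix a forcing constant $f>0$. The model is
$$\dot u_i=u_{i-1}(u_{i+1}-u_{i-2})-u_i+f,\qquad i\in\mathbb Z/d\mathbb Z,\quad d\ge4.$$
We take $R=f\sqrt d+1$. The divergence equals $-d$, so $\Lambda^-(u)\ge d$ for every $u$. The constants of Lemma 2.1 deteriorate with $d$ here, so we use the following bound, proved in the Appendix.

**Lemma 3.1.** *Every solution satisfies $\limsup_{t\to\infty}\|u(t)\|_\infty\le\max(1,48f^2)$. Moreover, Assumption 2.1 holds with $K=9U$ and $\rho=1/(11U)$, where $U=48f^2+2$.*

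### 3.1 The number of sensors

**Theorem 3.1.** *For the Lorenz 96 model there are $\kappa,n_0>0$, depending only on $f$, such that for every $H$ with $n\ge n_0$, the conclusion of Theorem 2.2(a) holds on every trajectory and that of Theorem 2.2(c) holds for every invariant probability measure $\mu$.*

*In particular, let $a>0$ and let $H$ be arbitrary. Suppose that $\mu$-almost every $u$ has some window $T(u)$ with $G^{\rm sm}_{T(u)}(u)\succeq d^{-a}I$, as is the case if (1.2) holds with constant $d^{-a}$. Then*
$$d_o\ge\frac d{\max\{n_0,\ (a\log d/\kappa)^2\}}.$$

*Proof.* Apply Theorem 2.2 with $\gamma=1$ and the constants of Lemma 3.1. If $n\ge n_0$, part (c) gives $d^{-a}\le e^{-\kappa\sqrt n}$. ∎

### 3.2 A non-asymptotic bound for an infinite window

In Proposition 2.1 the window is fixed before the noise tends to zero. For worst-case initial states this restriction can be removed.

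**Theorem 3.2.** *There are $\kappa,n_0>0$, depending only on $f$, such that for every $H$ with $n\ge n_0$ there exist $v,\tilde v\in\mathcal B_R$ with $\|v-\tilde v\|\ge1/8$ and*
$$\|\Phi_t(v)-\Phi_t(\tilde v)\|\le e^{-t/2}e^{-\kappa n/\log n}\quad\text{for all }t\ge0.$$
*If $h\le1$ and $\sigma_Z\sqrt h\ge2e^{-\kappa n/\log n}$, then every estimator based on the whole sequence $(Y_j)_{j\ge0}$ has, at one of these two states, error at least $1/16$ with probability at least $1/4$.*

*Proof.* Write $u=(f,\dots,f)+w$, so that $\dot w=M_0w-B(w,w)$, where $\|B\|\le2$ also over $\mathbb C$. The matrix $M_0$ is circulant, hence normal. Its eigenvalues have real parts
$$-1+f(1-\cos\theta)(1+2\cos\theta),\qquad\theta\in2\pi\mathbb Z/d.$$
Let $\Pi$ be the orthogonal projection onto the modes with real part at most $-1$. These include all $\theta\in[2\pi/3,4\pi/3]$, so $\Pi$ has rank at least $\lfloor d/3\rfloor$. For $t\ge0$ we have $\|e^{tM_0}\Pi\|\le e^{-t}$ and $\|e^{-tM_0}(I-\Pi)\|\le e^t$.

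For $x\in\operatorname{ran}\Pi$ with $\|x\|=1/16$, consider the Lyapunov–Perron equation
$$w(t)=e^{tM_0}x-\int_0^te^{(t-s)M_0}\Pi B(w,w)\,ds+\int_t^\infty e^{(t-s)M_0}(I-\Pi)B(w,w)\,ds.$$
In the norm $\sup_{t\ge0}e^t\|w(t)\|$, the right side maps the ball of radius $1/8$ into itself with Lipschitz constant $1/2$. Its fixed point $w_x$ solves the differential equation, depends continuously on $x$, and satisfies $\Pi w_x(0)=x$.

Let $K_1=2f+3$. The vector field has norm at most $K_1\|w\|$ while $\|w\|\le1$. By continuation along rays, $w_x$ is holomorphic on $|\zeta-t|<(1+t)/K_1$, with norm at most $e/8<1/2$.

Define $\tau_j$, $j\ge0$, by $1+\tau_j=(1+1/(2K_1))^j$. Let $p=\lfloor cn/\log n\rfloor$. Record the first $p$ Taylor coefficients of $Hw_x$ at every $\tau_j\le p$. This gives $O(d_op\log(p+1))$ real numbers, which is fewer than $\lfloor d/3\rfloor$ if $c=c(f)$ is small. By the Borsuk–Ulam theorem they agree at some pair $x,-x$.

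The Schwarz lemma gives $\|H(w_x-w_{-x})\|\le2^{-p}$ on each $[\tau_j,\tau_{j+1}]$ with $\tau_j\le p$, hence on $[0,p]$. The same norm is at most $e^{-t}$ for all $t\ge0$. It is therefore at most $2^{-p/2}e^{-t/2}$ for all $t\ge0$. The two initial states are at distance at least $2\|x\|=1/8$, which proves the first claim.

Under the stated noise condition, the Kullback–Leibler divergence between the two observation laws is at most
$$\frac{e^{-2\kappa n/\log n}}{2\sigma_Z^2(1-e^{-h})}\le\frac14.$$
By Pinsker's inequality their total variation distance is at most $1/2$. The open balls of radius $1/16$ about $v$ and $\tilde v$ are disjoint, so the two error probabilities sum to at least $1/2$. ∎

## 4 Preliminary results

In this section $\tau$ is a positive multiple of $\rho/2$. The function $M$ is any real matrix function that has the holomorphic extension of Assumption 2.1 about each $t\in[0,\tau]$. The first lemma bounds the information collected in a short interval.

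**Lemma 4.1.** *Let $b\in[\rho/2,\tau]$, $F(s)=HS(s,b)$ and $\Gamma=\int_{b-\rho/2}^bF'F\,ds$. Then*
$$\log\det(I+e^{K\rho}\Gamma/\eta)\le d_o\,\ell(\eta)^2.$$

*Proof.* The function $F$ is holomorphic on $|\zeta-b|<\rho$, with norm at most $e^{K\rho}$. The first $p$ Taylor coefficients of $F(\zeta)w$ at $b$ vanish for $w$ in a subspace of codimension at most $pd_o$. For such $w$, the Schwarz lemma gives $\|F(s)w\|\le e^{K\rho}2^{-p}\|w\|$ when $|s-b|\le\rho/2$. With eigenvalues in decreasing order, the min–max principle yields
$$\lambda_{pd_o+1}(\Gamma)\le\rho\,e^{2K\rho}4^{-p}.$$

Put $a=\ell(\eta)-2\ge0$. The log-determinant is at most $d_o\sum_{p\ge0}\log(1+e^{a-p})$. The terms with $p\le a$ contribute at most $(a+1)^2$ to this sum, and the others at most $2$. Finally, $(a+1)^2+2\le(a+2)^2$. ∎

**Lemma 4.2.** *Let $P(t)=\int_t^\tau S(s,t)'H'HS(s,t)\,ds$. Then*
$$K\int_0^\tau N_\eta(P(t))\,dt\ge\sum_i\log^-\sigma_i(S(\tau,0))-d-\frac{\tau d_o}\rho\,\ell(\eta)^2.$$

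*Proof.* Define
$$X(t)=S(\tau,t)'S(\tau,t)+P(t)/\eta,\qquad W=(I+X)^{-1},\qquad\psi=\log\det(I+X).$$
We have $-\dot X=M'X+XM+H'H/\eta$ and $WX=XW=I-W$. Hence
$$-\dot\psi=2\operatorname{tr}M-2\operatorname{tr}(WM)+\eta^{-1}\operatorname{tr}(HWH').\tag{4.1}$$

Write $\sigma_i=\sigma_i(S(\tau,0))$. Then
$$\psi(\tau)=d\log2,\qquad\psi(0)\ge2\sum_i\log^+\sigma_i,\qquad\int_0^\tau\operatorname{tr}M\,dt=\sum_i\log\sigma_i.$$
Also $-\operatorname{tr}(WM)\le K\operatorname{tr}W\le KN_\eta(P)$. Integrating (4.1) gives
$$2\sum_i\log^-\sigma_i-d\log2\le2K\int_0^\tau N_\eta(P)\,dt+\eta^{-1}\int_0^\tau\operatorname{tr}(HWH')\,dt.\tag{4.2}$$

To bound the last term, divide $[0,\tau]$ into $2\tau/\rho$ intervals $[b-\rho/2,b]$. On one of them, with $F$ as in Lemma 4.1, put
$$V(t)=e^{-K\rho}I+\eta^{-1}\int_t^bF'F\,ds.$$
Since $\|S(b,t)\|^2\le e^{K\rho}$ and $HS(s,t)=F(s)S(b,t)$, we have $I+X(t)\succeq S(b,t)'V(t)S(b,t)$. Inverting this inequality gives
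$$\eta^{-1}\operatorname{tr}(HWH')\le\eta^{-1}\operatorname{tr}(FV^{-1}F')=-\frac d{dt}\log\det V.$$
The integral over the interval is thus at most $\log\det(I+e^{K\rho}\Gamma/\eta)\le d_o\ell(\eta)^2$. Summing over the intervals and substituting in (4.2) proves the lemma. ∎

## 5 Proof of the main results

### 5.1 Bounds on the Fisher information

A shift of time changes neither long-time averages nor $\Lambda^\pm$. Along a given trajectory we may therefore take $t_0=0$.

*Proof of Theorem 2.1.* For $t\le\tau-T$ we have $P(t)\succeq G^{\rm sm}_T(u(t))$. Hence
$$\int_0^\tau N_\eta(P(t))\,dt\le\int_0^\tau N_\eta\big(G_T^{\rm sm}(u(t))\big)\,dt+dT.$$
Apply Lemma 4.2, divide by $\tau$, and let $\tau\to\infty$. Since the integrand is bounded, restricting $\tau$ to multiples of $\rho/2$ does not affect the lower limit.

For the filter, apply Lemma 4.2 to $t\mapsto-M(\tau-t)$. Its propagator over $[0,\tau]$ is $S(\tau,0)^{-1}$, which exchanges $\log^-$ and $\log^+$. Its matrix $P$ at time $\tau-t$ equals $\int_0^tS(s,t)'H'HS(s,t)\,ds$. For $t\ge T$ this dominates $G^{\rm fi}_T(u(t-T))$, and we conclude as before. ∎

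*Proof of Theorem 2.2.* We first prove a bound valid for all windows. Put
$$\alpha=\frac\gamma{4K},\qquad\eta=\rho\exp\big(3K\rho+2-\sqrt{\gamma\rho n/2}\big).$$
For large $n$ we have $\eta\le\rho$ and $d_o\ell(\eta)^2/\rho=\gamma d/2$. The lower limit in Theorem 2.1 is then at least $2\alpha d$. As $N_\eta\le d$, the times at which $N_\eta\ge\alpha d$ have lower density at least $\alpha$.

An eigenvalue above $2\eta/\alpha$ contributes less than $\alpha/2$ to $N_\eta$. Hence, for large $n$,
$$N_\eta(G)\ge\alpha d\ \Longrightarrow\ G\text{ has at least }\alpha d/2\text{ eigenvalues}\le2\eta/\alpha\le e^{-\sqrt{\gamma\rho n}/2}.\tag{5.1}$$

Next we treat short windows. Divide $[t,t+T]$ into $N=\lceil T/\rho\rceil$ equal intervals, and put $p=\lfloor n/(2N)\rfloor$. For $w$ in a subspace of dimension at least $d/2$, the function $HS(\cdot,t)w$ vanishes to order $p$ at all $N$ midpoints. The Schwarz lemma gives
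$$w'G_T^{\rm sm}(u(t))w\le Te^{2K(T+\rho)}4^{-p}\|w\|^2.$$
Passing to $G_T^{\rm fi}$ multiplies the ordered eigenvalues by at most $e^{2KT}$. So for $T\ge1$ both matrices have at least $d/2$ eigenvalues below $\exp(C_1T-c_1n/T)$, where $c_1,C_1>0$ depend only on $K$ and $\rho$.

Choose $c_2\in(0,1]$ with $C_1c_2^2\le c_1/2$. If $T\le c_2\sqrt n$, the last bound is at most $\exp(-c_1(\sqrt n+n/T)/4)$. If $T>c_2\sqrt n$, then $n/T\le\sqrt n/c_2$, and (5.1) gives (2.1). This proves (a) and (b).

For (c), invariance of $\mu$, Fatou's lemma and Theorem 2.1 give $\int N_\eta(G_T^{\rm sm})\,d\mu\ge2\alpha d$ for each $T$. The integrand is bounded and decreases in $T$, so the same bound holds for $\inf_TN_\eta(G_T^{\rm sm})$. This infimum is at least $\alpha d$ on a set of measure at least $\alpha$, and (5.1) applies there. ∎

**Remark 5.1.** If $B=0$, then $K=\|A\|$ and $\rho$ is arbitrary. Taking $\rho=\gamma n/(200K^2)$ above makes $\eta$ exponentially small in $n$. Nonlinearity is therefore essential in Theorem 2.3.

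### 5.2 Consequences for estimation and Gaussian approximation

*Proof of Proposition 2.1.* Let $w$ be a unit eigenvector for $\lambda$, and put $\lambda_h=h\sum_j\|J\Phi_{jh}(u)w\|^2$. Then $\lambda_h\to\lambda$ as $h\to0$.

(a) Taking $v=u+rw$ in (1.2) and letting $r\to0$ gives $c(u,T)\le\lambda_h$.

(b) Let $\pi$ be a smooth density, supported within distance $r$ of $u$, with finite information matrix $I_\pi$. Let $I_h(v)$ be the Fisher information of the data. The van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) bounds the Bayes quadratic risk below by $\operatorname{tr}[(\int I_h\,d\pi+I_\pi)^{-1}]$. As $h\to0$, $\sigma_Z^2hI_h$ converges uniformly to the continuous function $G_T^{\rm sm}$. Take the limits in the stated order. For the filter, use the parameter $\Psi_T(v)$, which ranges over a neighbourhood of $u(T)$.

(c) Choose $\sigma_Z\sqrt h=1/(2C_{\rm TV})$. By symmetry, $hw'A_kw\le\lambda_h$ with probability at least $1/2$. This event meets the event of probability $3/4$ in the Gaussian approximation. On the intersection, the Gaussian gives mass at least $1/2$ to $\mathcal B_R$, hence to the slab $|\langle w,v\rangle|\le R$. Its variance in the direction $w$ is $\sigma_Z^2w'A_k^{-1}w\ge\sigma_Z^2h/\lambda_h$. Bounding the one-dimensional Gaussian density gives $1/2\le R\sqrt{\lambda_h}/(\sigma_Z\sqrt h)$. Let $h\to0$. ∎

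### 5.3 Sharpness

In this section $C$ denotes absolute constants that may change from line to line.

The construction gives every hidden variable its own frequency in the output. Repeated squaring of an oscillator produces the harmonics $2^j$, and products of these produce all harmonics $k<L$, with amplitude $e^{-O(L)}$. Between consecutive harmonics we place $Q$ frequencies. Resolving them takes time $O(Q)$, during which dissipation costs a factor $e^{-O(Q)}$. Each sensor then carries $LQ$ variables at total cost $e^{-O(L+Q)}$.

#### 5.3.1 The construction

Let $Q=\lfloor\min(\sqrt n,T/60)\rfloor$, and let $L=2^m$ be the least power of two with $L\ge\max(4,n/Q)$. Then
$$L+Q\le C(\sqrt n+n/T),\qquad T_1:=4\pi(Q+3)\le60Q\le T.\tag{5.2}$$

List the triples $(a,q,k)$ with $1\le a\le d_o$, $1\le q\le Q$ and $0\le k<L$ in order of nondecreasing $k$. There are at least $d$ of them. Let $\mathcal I$ consist of the first $\lfloor(d-3)/2\rfloor-m$. Since $m\le\log_2(2d)$ and $d\ge32$, we have $2|\mathcal I|\ge d/2$.

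The variables are $s\in\mathbb R$, $x_0,\dots,x_m\in\mathbb C$, and $z_{a,q,k}\in\mathbb C$ for $(a,q,k)\in\mathcal I$. If $d$ is even we add $y\in\mathbb R$. The real dimension is exactly $d$. Absent variables are read as zero. With $\beta=1/10$, $\theta_q=q/(2Q+2)$ and $\chi\in\{0,1\}$, the equations are
$$\begin{aligned}
\dot s&=3-2s-|x_0|^2-2\chi\|z\|^2,\\
\dot x_0&=(s-1+i)x_0,\\
\dot x_j&=(-1+i/2)x_j+\beta x_{j-1}^2,\qquad1\le j\le m,\\
\dot z_{a,q,k}&=(2\chi s-1+i\theta_q)z_{a,q,k}+\beta\sum_{0\le j<m:\ 2^j>k}x_jz_{a,q,k+2^j},\\
\dot y&=-y.
\end{aligned}\tag{5.3}$$
The first system has $\chi=0$ and the second has $\chi=1$. The pair $(s,x_0)$ is a standard mean-field oscillator (compare Noack et al., 2003). The sensors are
$$(Hv)_a=\frac12\operatorname{Re}\Big(Q^{-1/2}\sum_qz_{a,q,0}+1_{\{a=1\}}(x_0+x_m+y)\Big).$$
The rows of $H$ have disjoint supports and norm at most one, so $\|H\|\le1$.

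Call the integer obtained by deleting the leading binary digit of $k\ge1$ the *parent* of $k$. The variable $z_{a,q,k}$ occurs in the sum only in the equation of its parent. By Cauchy–Schwarz, the terms containing $\beta$ have the form $\beta B_1(v,v)$, where $B_1$ does not involve $s$ and $\|B_1\|\le1$. The other quadratic terms conserve energy and have norm at most $2$. The stated bounds on $A$, $B$ and $f$ follow. Moreover
$$\langle\dot v,v\rangle\le-\|v\|^2+\tfrac94+\tfrac1{10}\|v\|^3,$$
which is negative near $\|v\|=2$. For $\chi=0$ the divergence is $2s-4-(d-3)$, which is at most $-d/2$ on $\mathcal B_2$.

Both systems have the $2\pi$-periodic solution $u_*(t)$ given by $s=1$, $z=0$, $y=0$ and
$$x_j=\alpha_je^{i2^jt},\qquad\alpha_0=1,\qquad\alpha_j=\frac{\beta\alpha_{j-1}^2}{1+i(2^j-1/2)}.$$
The denominator has modulus between $1$ and $2^j$. Since $\sum_{j\ge1}2^{-j}\log(10\cdot2^j)=\log40$, we obtain
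$$40^{-2^j}\le|\alpha_j|\le10^{-j}.\tag{5.4}$$
In particular the orbit $\mathcal O$ of $u_*$ lies in the interior of $\mathcal B_2$.

#### 5.3.2 The linearised system

**Lemma 5.1.** *In both systems, $G_{T_1}^{\rm sm}(u)\succeq e^{-C(L+Q)}I$ for all $u\in\mathcal O$.*

*Proof.* Since $z=0$ on $\mathcal O$, the linearised equations for $\delta z$ decouple from the others. We list their solutions explicitly. In the chain $x_0,\dots,x_m$, a term $be^{(-1+i\nu)t}$ of $\delta x_{j-1}$, with $\nu\ge0$, produces in $\delta x_j$ the particular solution
$$\frac{2\beta\alpha_{j-1}b}{i(\nu+2^{j-1}-1/2)}\,e^{(-1+i(\nu+2^{j-1}))t}.\tag{5.5}$$
Its amplitude is at most $0.4|b|$. The parameters $c$ below are complex unless stated otherwise.

1. *Phase.* The solution $c\dot u_*$, $c\in\mathbb R$, has a $2\pi$-periodic output. Its first harmonic in sensor 1 is $-(c/2)\sin t$.

2. *Amplitude.* Take $\delta x_0=e^{it}r$ and $\delta s=\dot r$, where $r=\operatorname{Re}(ce^{(-1+i)t})$ solves $\ddot r+2\dot r+2r=0$. Continue along the chain by (5.5). The output is $e^{-t}$ times a trigonometric polynomial with frequencies $0,2,L-1,L+1$. As $L\ge4$, its term of frequency $2$ is $\operatorname{Re}(ce^{2it})/4$.

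3. *Chain.* For $1\le j\le m$, start from $\delta x_j=ce^{(-1+i/2)t}$, with earlier variables zero, and continue by (5.5). The output is $e^{-t}$ times an oscillation of frequency $L-2^j+1/2$.

4. *Extra coordinate.* The solution $\delta y=ce^{-t}$, $c\in\mathbb R$, has output $ce^{-t}/2$ in sensor 1.

5. *Trees.* For $(a,q,k)\in\mathcal I$, start from $\delta z_{a,q,k}=ce^{(2\chi-1+i\theta_q)t}$. Solve successively for the parent, its parent, and so on, taking pure exponentials and leaving the other variables zero. Reaching the ancestor $k'$ by deleting the digit $2^j$ multiplies the coefficient by $\beta\alpha_j/(i(k-k'))$ and gives the frequency $\theta_q+k-k'$. The output lies in sensor $a$. It is $e^{(2\chi-1)t}$ times an oscillation of frequency $\theta_q+k$.

These solutions have $d$ real parameters. Families 1 and 2 are independent because $e^{-it}\delta x_0$ is imaginary in one and real in the other. The remaining families are triangular. Every solution $w$ is therefore a sum of solutions from the list.

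In families 3 and 5 there are at most $m$ steps. Each uses a different $\alpha_j$ with $j<m$, and a denominator of modulus at most $L$. By (5.4), the output amplitude is at least
$$\tfrac12Q^{-1/2}(10L)^{-m}40^{-L}|c|\ge e^{-C(L+Q)}|c|.\tag{5.6}$$

Amplitudes decrease geometrically along chains and trees, so each listed solution has norm at most $Ce^t|c|$ for $t\ge0$. Trees with different $(a,q)$ have disjoint supports, and each carries at most $L$ solutions. Hence a sum with parameter vector $\mathbf c$ satisfies
$$\|w(t)\|\le C\sqrt L\,e^t\|\mathbf c\|,\qquad t\ge0.\tag{5.7}$$

Let $u=u_*(t_1)$ with $0\le t_1<2\pi$, and put $D=\|Hw\|_{L^2[t_1,t_1+T_1]}$. Write $Hw=g_0+g_1+g_2$, where $g_0$ comes from family 1, $g_1$ from families 2–4, and $g_2$ from family 5. Let $E$ denote the shift of time by $4\pi$. Then $Eg_0=g_0$ and $Eg_1=e^{-4\pi}g_1$.

The operator $(E-1)(E-e^{-4\pi})$ annihilates $g_0+g_1$. It multiplies each complex coefficient of $g_2$ by $(\omega-1)(\omega-e^{-4\pi})$, where $\omega=e^{4\pi(2\chi-1)}e^{2\pi iq/(Q+1)}$. This factor has modulus at least $1/(CQ)$. Within each sensor, the frequencies $\theta_q+k$ are distinct positive multiples of $1/(2Q+2)$. Divide by $e^{(2\chi-1)t}$ and apply Parseval's identity on $[t_1,t_1+4\pi(Q+1)]$. By (5.6), the parameter vector of family 5 has norm at most $e^{C(L+Q)}D$. By (5.7), the same bound holds for $g_2$ on the window.

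Next,
$$(E-1)(Hw-g_2)=(e^{-4\pi}-1)g_1.$$
Parseval's identity on $[t_1,t_1+4\pi]$ bounds the Fourier coefficients of $e^tg_1$ by $e^{C(L+Q)}D$ in $\ell^2$. Frequency $2$ controls family 2. The half-integer frequencies control family 3, by (5.6). Frequency $0$ then controls family 4. Finally, $g_0=Hw-g_1-g_2$ controls family 1.

Thus $\|\mathbf c\|\le e^{C(L+Q)}D$. By (5.7), $\|w(t_1)\|\le e^{C(L+Q)}D$, which is the claim. ∎

#### 5.3.3 The nonlinear system

**Lemma 5.2.** *Let $\chi=0$ and $v\in\mathcal B_2$.*

*(i) For each $r_0>0$ there is $C(r_0)$, independent of $d,d_o,T$, such that if $|x_0(v)|\ge r_0$, then $\|v(t)-u_*(t+\varphi)\|\le C(r_0)e^{-t/2}$ for some $\varphi$ and all $t\ge0$.*

*(ii) There are absolute constants $r_0,t_2>0$ such that if $|x_0(v)|<r_0$, then $\|Hv(t)\|\le1/10$ on $[t_2,t_2+2\pi]$.*

*Proof.* Let $\xi=(x_1,\dots,x_m,z,y)$. For two solutions in $\mathcal B_2$, the bound $\|B_1\|\le1$ gives, almost everywhere,
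$$\frac d{dt}\|\xi-\tilde\xi\|\le-0.6\|\xi-\tilde\xi\|+0.4|x_0-\tilde x_0|.\tag{5.8}$$

(i) We have $x_0=re^{i(t+\varphi)}$, where $\dot r=(s-1)r$ and $\dot s=3-2s-r^2$. The function $(s-1)^2/2+r^2/2-\log r$ is proper on $\{r>0\}$ and has derivative $-2(s-1)^2$. By LaSalle's principle, $(r,s)=(1,1)$ is globally asymptotically stable in this half-plane. Its eigenvalues are $-1\pm i$. By compactness of the set of initial values, $|r-1|+|s-1|\le C(r_0)e^{-t/2}$. Now apply (5.8) with the solution $u_*(\cdot+\varphi)$.

(ii) Since $s\le2$, we have $|x_0(t)|\le r_0e^t$. Apply (5.8) with the equilibrium $s=3/2$, $x_0=0$, $\xi=0$. This gives $\|\xi(t)\|\le2e^{-0.6t}+r_0e^t$. As $H$ does not involve $s$, it suffices to choose $t_2$ large and then $r_0$ small. ∎

*Proof of Theorem 2.3.* Part (a) follows from Lemma 5.1, (5.2) and Lemma 5.2(i).

For (c), family 5 spans a space of dimension $2|\mathcal I|\ge d/2$ with Lyapunov exponent $1$, so $\Lambda^+\ge d/2$. Also
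$$G_T^{\rm fi}(u)\succeq G^{\rm fi}_{T_1}(u(T-T_1))\succeq e^{-CT_1}e^{-C(L+Q)}I,$$
and (5.2) gives the stated bound.

It remains to prove (b). Now $L+Q\le C\sqrt n$. For $u,v\in\mathcal B_2$, Grönwall's lemma gives
$$e^{-Ct}\|v-u\|\le\|v(t)-u(t)\|\le e^{Ct}\|v-u\|\tag{5.9}$$
and
$$\|v(t)-u(t)-J\Psi_t(u)(v-u)\|\le e^{Ct}\|v-u\|^2.$$
Combined with Lemma 5.1, this yields a number $\delta=e^{-C\sqrt n}$ such that, for $u\in\mathcal O$ and $v\in\mathcal B_2$,
$$\|v-u\|\le\delta\ \Longrightarrow\ \|\Phi_\cdot(v)-\Phi_\cdot(u)\|_{L^2[0,T_1]}\ge\delta\|v-u\|.\tag{5.10}$$

Let $u=u_*(\varphi_0)$, let $v\in\mathcal B_2$ be arbitrary, and put $D=\|\Phi_\cdot(v)-\Phi_\cdot(u)\|_{L^2[0,T]}$. We claim that
$$D\ge e^{-C\sqrt n}\|v-u\|.\tag{5.11}$$
Take $r_0$ and $t_2$ from Lemma 5.2(ii).

Suppose first that $|x_0(v)|<r_0$. The first harmonic of $Hu_*$ shows that its $L^2$ norm over a period is at least $\sqrt\pi/2$. Thus $D\ge\sqrt\pi/2-\sqrt{2\pi}/10\ge1/2$. Since $\|v-u\|\le4$, (5.11) follows.

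Otherwise let $\varphi$ be given by Lemma 5.2(i). For $0\le t_3\le T-T_1$, comparison of first harmonics on $[t_3,t_3+2\pi]$ gives $|e^{i\varphi}-e^{i\varphi_0}|\le C(D+e^{-t_3/2})$. Since $\|\dot u_*\|\le C$, there is an absolute constant $C_2$ with
$$\|v(t_3)-u(t_3)\|\le C_2(D+e^{-t_3/2}).$$
Choose $t_3\le C\sqrt n$ such that $C_2e^{-t_3/2}\le\delta/2$. This is allowed if the constant in the hypothesis $T\ge C\sqrt n$ is large enough. If $D\ge\delta/(2C_2)$, then (5.11) holds. If not, (5.10) applies at time $t_3$, and (5.9) gives $D\ge\delta e^{-Ct_3}\|v-u\|$. This proves (5.11).

Finally, the time derivative of $\|\Phi_t(v)-\Phi_t(u)\|^2$ is at most $Ce^{CT}\|v-u\|^2$ in absolute value on $[0,T]$. Hence
$$h\sum_{j=0}^k\|\Phi_{jh}(v)-\Phi_{jh}(u)\|^2\ge D^2-ChTe^{CT}\|v-u\|^2.$$
For sufficiently small $h$, uniformly in $v$, this gives (1.2) with $c(u,T)=e^{-C\sqrt n}$. ∎

## 6 Conclusion

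For quadratic systems with extensive contraction and dimension-free analyticity, the best lower bound on the Fisher information that can hold all along a trajectory is $\exp(-\Theta(\sqrt n+n/T))$, when $n$ is large and $T\ge60$. Lengthening the window improves the order of this exponent until $T$ reaches $\sqrt n$, and not afterwards. The restriction applies to the local asymptotic risk of every estimator, including the MAP estimator used in 4D-Var.

Several limits should be noted. Theorem 2.2 concerns a positive fraction of the states, not every state. Sharpness is proved in the class (1.1), using periodic orbits, and we do not know whether some choice of sensors attains it for Lorenz 96. For that model the bound on the filter is conditional on $\Lambda^+\ge\gamma d$, which we have not proved. Lastly, our constants for $f=8$ are too poor to be informative at $d=60$, so the results describe growth with the dimension.

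## A Appendix

*Proof of Lemma 2.1.* Put $C_0=R+\|f\|/\|A\|$. Lemma 1.1 of PJCB states that the $j$th time derivative of a solution in $\mathcal B_R$ has norm at most $C_0C_{\rm der}^jj!$. The Taylor series of $M$ about $t$ therefore converges for $|\zeta-t|<1/(2C_{\rm der})$. Its norm there is at most
$$\|A\|+2\|B\|C_0\sum_{j\ge0}2^{-j}\le4C_{\rm der}.\qquad∎$$

*Proof of Lemma 3.1.* We use weighted energies, as in the uniformly local theory of damped fluid equations (Zelik, 2013). Let $U_*=\limsup_{t\to\infty}\|u(t)\|_\infty$, which is finite by the global energy bound. Take any $b>\max(U_*,1)$ and set $a=1/(4b)$. For a site $j$, define
$$\varphi_i=e^{-a\operatorname{dist}(i,j)},\qquad\mathcal E=\sum_i\varphi_iu_i^2,$$
where the distance is taken on the cycle. Then $\sum_i\varphi_i\le3/a=12b$. Shifting the index in one of the cubic terms gives
$$\tfrac12\dot{\mathcal E}=\sum_i(\varphi_i-\varphi_{i+1})u_{i-1}u_iu_{i+1}-\mathcal E+f\sum_i\varphi_iu_i.$$

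For large $t$ we have $|u_i|\le b$. Also $|\varphi_i-\varphi_{i+1}|\le(e^a-1)\varphi_i$ and $\varphi_i\le e^a\varphi_{i\pm1}$. The cubic sum is therefore at most $(e^a-1)e^ab\,\mathcal E\le\mathcal E/2$. Hence
$$\tfrac12\dot{\mathcal E}\le-\tfrac12\mathcal E+f\sqrt{12b\,\mathcal E},$$
and $\limsup_t\mathcal E\le48f^2b$. Since $u_j^2\le\mathcal E$ and $j$ was arbitrary, $U_*^2\le48f^2b$. If $U_*>1$, letting $b\downarrow U_*$ gives $U_*\le48f^2$. This proves the first claim.

Thus $\|u(t)\|_\infty\le U$ for all large $t$. On the complex polydisc $\|u\|_\infty\le2U$, the vector field has sup norm at most $8U^2+2U+f\le11U^2$. By the complex Picard theorem, the solution extends to $|\zeta-t|<1/(11U)$ and remains in this polydisc. There the Jacobian
$$(Mw)_i=u_{i-1}(w_{i+1}-w_{i-2})+(u_{i+1}-u_{i-2})w_{i-1}-w_i$$
has Euclidean operator norm at most $8U+1\le9U$. ∎
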